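# Harmonic Map Flow on an Interval: The Sharp Cost of Approximate Reachability by Low-Mode Forcing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a low-mode control must be to steer the harmonic map heat flow from an interval into $\mathbb S^2$, with Neumann conditions and a constant initial state. The task is to match the first $N$ Fourier modes of an arbitrary target at time $T$, up to an $L^2$ error $\varepsilon$. For $N$ large in terms of $\varepsilon$ and $T$, every finite set of forcing modes has worst-case cost of order at least $N/\varepsilon^2$, and three modes attain this order. Trajectories with small integrated drift need amplitude of order at least $N^3$ to approach certain targets of frequency $N$. Our controls use the drift: they wind the state around a great circle, and an exponentially small signal then selects how it collapses.

**Keywords and phrases:** harmonic map heat flow, low-mode forcing, control cost, ancient solutions, Mathieu functions.

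**AMS subject classification (2020):** Primary 93B05, 93C20; Secondary 58E20, 35K55.

## 1. Introduction

The harmonic map heat flow of Eells and Sampson [8] is the gradient flow of the Dirichlet energy. With values in $\mathbb S^2$, it models the relaxation of a magnetization or a director field. Near a constant map it damps frequency $N$ at rate $N^2$, so a control that creates fine structure has to compete with strong dissipation.

### Sphere-valued flows under low-mode forcing

Mukherjee, Fahim and Hausenblas [14] ask which finite-dimensional projections of the state can be reached when a field with finitely many Fourier modes acts through a cross product. Their smallest control set is
$$\mathcal K_0=\{(0,1),(0,2),(1,1)\},$$
where $(k,j)$ stands for frequency $k$ in direction $e_j$. They study the equation without drift first and add the heat flow afterwards. They remark that larger controls may be needed to overcome the drift, but do not estimate their size. We find the optimal size when a tolerance is allowed. No result of [14] is used in the proofs.

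### Earlier controllability results

The set $\mathcal K_0$ appears in the work of Biswas, Hausenblas and Mukherjee [2] on approximate controllability of the Landau–Lifshitz–Gilbert equation. Liu [13], Coron and Xiang [6], and Jiao and Tai [11] control sphere-valued flows by forces with an arbitrary profile on a subdomain. For forces of that kind, [6] bounds the cost near constant maps, and Phung [16] bounds the cost of approximate control of semilinear heat equations. We know of no earlier matching upper and lower bounds for low-mode control of the harmonic map heat flow.

### Lie brackets and instability

The usual approach to low-mode forcing goes back to Agrachev and Sarychev [1]. It generates new directions by large controls acting over short times; see [15, 7] for parabolic equations. Without drift, our system is an ensemble of Bloch equations of the type treated by Li and Khaneja [12].

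We work instead near a highly unstable steady state. Passing through an auxiliary trajectory is in the spirit of Coron's return method [5], and amplifying a small signal by instability is the idea of targeting in chaotic systems [17]. Unstable manifolds without a spectral gap were used by Zelik [19] to prove spatial complexity of attractors. Ancient gradient flows issuing from unstable critical points are studied by Choi and Mantoulidis [4].

### 1.1. Novelties and contribution

The main result is **Theorem 2.2**. From a constant state, and for $N\ge N_0(\varepsilon,T)$, the worst-case $L^q(0,T)$ cost of matching $N$ modes within $\varepsilon\le1/4$ is comparable to
$$\min(T,1)^{1/q-1}\,N\varepsilon^{-2},\qquad 1\le q\le\infty .$$
The upper bound uses only $\mathcal K_0$, and the lower bound holds for every finite control set. A larger fixed set of modes can therefore improve only the constant.

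**Theorem 3.2** shows that this order is out of reach when the drift is a small perturbation. For an explicit target of frequency $N$, small integrated drift forces an amplitude of order at least $N^3$, although order $N$ suffices by Corollary 3.1.

The main dynamical ingredient is **Proposition C.1**. Orbits of the free flow leaving the doubly covered equator end arbitrarily close to any prescribed constant map. We run many such orbits side by side and start them all with one scalar control.

### Open perspectives

We do not optimize $N_0$, and we do not treat exact matching or uniform approximation. The signal carrying the target is exponentially small, so the cost in the presence of noise is a separate question. The Landau–Lifshitz–Gilbert equation and higher-dimensional domains are not covered.

### Organization of the paper

Section 2 proves the cost estimate, and Section 3 treats full targets and the cubic lower bound. The tools are in the appendices: elementary estimates in A, ancient solutions in B, connecting orbits in C, and control of the unstable modes in D.

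## 2. The control system and its cost

Put $\tau(M)=M_{xx}+|M_x|^2M$. For a finite set $\mathcal K\subset\mathbb N_0\times\{1,2,3\}$ we consider
$$M_t=\tau(M)+M\times v\quad\text{on }(0,\pi),\qquad M_x|_{x=0,\pi}=0,\qquad M(0)=M_0, \tag{2.1}$$
with
$$v(t,x)=\sum_{(k,j)\in\mathcal K}v_k^j(t)\cos(kx)\,e_j,\qquad v_k^j\in L^\infty(0,T).$$
For $M_0\in H^1(0,\pi;\mathbb S^2)$, semilinear parabolic theory [10] gives a unique local solution, which is global by (A.1). We extend states and targets evenly and $2\pi$-periodically.

The functions $\cos(2\pi kx)$ used in [14] span the maps on $(0,1)$ that are symmetric about $1/2$. Restricting these maps to $(0,1/2)$ and rescaling gives (2.1).

We write $\|\cdot\|$ for the norm of $L^2(0,\pi)$, and $\|v\|_{L^q}$ for the $L^q(0,T)$ norm of the vector $(v_k^j)$. The orthogonal projection onto the modes $\cos(kx)e_j$ with $k\le N$ is denoted by $\Pi_N$.

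**Definition 2.1.** Given $\mathcal K$ and $M_0$, the *cost of reaching $N$ modes* is
$$\mathcal C_q(N,\varepsilon,T)=\sup_{f\in H^1(0,\pi;\mathbb S^2)}\ \inf\big\{\|v\|_{L^q}:\ \|\Pi_N(M(T)-f)\|\le\varepsilon\big\},$$
with $\inf\emptyset=\infty$.

### 2.1. Matching upper and lower bounds

**Theorem 2.2.** *Let $0<\varepsilon\le1/4$, $T>0$ and $T_*=\min(T,1)$. There is $N_0=N_0(\varepsilon,T)$ such that the following holds for all $N\ge N_0$, all $q\in[1,\infty]$ and all constant $M_0$.*

*(a) For every finite $\mathcal K$,*
$$\mathcal C_q(N,\varepsilon,T)\ge c_{\mathcal K}\,T_*^{1/q-1}N\varepsilon^{-2},$$
*where $c_{\mathcal K}>0$ depends only on $\mathcal K$.*

*(b) If $\mathcal K\supset\mathcal K_0$, then*
$$\mathcal C_q(N,\varepsilon,T)\le C\,T_*^{1/q-1}N\varepsilon^{-2}$$
*with an absolute constant $C$. The control can be taken of the form $\bar v+u_f(t)e_2$, where $\bar v$ does not depend on the target $f$ and $|u_f|\le e^{-cN^2}$ with $c=c(\varepsilon,T)>0$.*

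*Proof.* **Part I: the lower bound.** The function $|M_x|$ vanishes at $t=0$ and at both ends of the interval. Since $|\sin kx|\le k\sin x$, inequality (A.1) and the maximum principle give
$$|M_x(t,x)|\le D(t)\sin x,\qquad D(t)=\int_0^te^{t'-t}\sum_{(k,j)\in\mathcal K}k^2|v_k^j(t')|\,dt'. \tag{2.2}$$
By Hölder's inequality, $D(T)\le C_{\mathcal K}T_*^{1-1/q}\|v\|_{L^q}$.

Let $r=\lfloor(4\varepsilon)^{-4}\rfloor$ and $N'=\lfloor N/2\rfloor$, and assume $N'\ge8r$. Set
$$f=(\cos N'x,\sin N'x,0),\qquad \Phi=\cos^{2r}(x/2),\qquad g=\Phi\cos(N'x)\,e_1 .$$
Then $\Pi_Ng=g$ and
$$I:=\int_0^\pi\Phi=\pi4^{-r}\binom{2r}{r}\ge r^{-1/2}\ge16\varepsilon^2 .$$
Moreover $\int f\cdot g=I/2$ and $\varepsilon\|g\|\le\varepsilon I^{1/2}\le I/4$. If $\|\Pi_N(M(T)-f)\|\le\varepsilon$, an integration by parts therefore yields
$$\frac{1}{4\sqrt r}\le\int_0^\pi M(T)\cdot g\le\frac1{N'}\int_0^\pi\big(|M_x(T)|\Phi+|\Phi'|\big)\le\frac1{N'}\Big(\frac{2D(T)}{r+1}+1\Big).$$
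Hence $D(T)\ge N'\sqrt r/16\ge cN\varepsilon^{-2}$, which proves (a).

**Part II: the upper bound.** Constant maps are stationary, so we may assume $T\le1$. Fix $\Lambda\ge6$ and put $L=\Lambda N$ and $\kappa=3/\Lambda$. We construct a control with
$$\|v\|_{L^\infty}\le CL/T,\qquad \|\Pi_N(M(T)-f)\|\le C\Lambda^{-1/2}+o(1). \tag{2.3}$$
Here $C$ is absolute, and $o(1)$ refers to $N\to\infty$ with $\Lambda,T$ fixed, uniformly in $f$ and $M_0$. Taking $\Lambda$ to be a large multiple of $\varepsilon^{-2}$ then gives (b).

**Step (i): winding.** We use latitude and longitude,
$$\Psi(w,\theta)=(\sin w,\ \cos w\cos\theta,\ \cos w\sin\theta).$$
During $[0,T/3]$, rotate $M_0$ about $e_2$ and then about $e_1$ to the point $\Psi(0,\pi/4)$. This takes amplitude $C/T$.

Let $\ell(t)$ vanish up to time $T/3$, increase linearly to $L$ at time $2T/3$, and stay constant afterwards. Take $v_1^1=\ell'+\ell$, so that $0\le v_1^1\le4L/T$. With the other controls switched off, the solution after time $T/3$ is $\Psi(0,\pi/4-\ell(t)\cos x)$. Whatever spatially constant fields we add, (2.2) gives $|M_x|\le L$.

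Let $\mu=\kappa^2/8$, and let $\delta$ be given by Lemma B.2 for this $\mu$ and $n=1$. With the increasing function $m\mapsto S_m$ of Proposition C.2, choose $S=S(\Lambda)$ such that
$$e^{(S_\Lambda-\kappa^2S)/4}\le\delta. \tag{2.4}$$
For $t\ge2T/3$ we use the variables
$$y=Lx,\qquad s=S+L^2(t-T),\qquad u=L^{-2}v_0^2 .$$
Equation (2.1) becomes (B.1) with
$$\Theta(y)=\pi/4-L\cos(y/L),\qquad a(y)=\Theta'(y)=\sin(y/L). \tag{2.5}$$
The state is $\Psi(0,\Theta)$ at time $s_0=S-L^2T/3$, and $|M_y|\le1$ throughout.

**Step (ii): local models.** Divide $(0,\pi)$ into $\lceil L^{3/4}\rceil$ equal blocks. Call a block $Q$ *active* if $\sin x\ge\kappa$ on $Q$. For such a block, let $\Theta_Q$ be the tangent line to $\Theta$ at the centre of $LQ$, and let $a_Q\in[\kappa,1]$ be its slope. Then
$$|a-a_Q|\le CL^{-3/4},\qquad|\Theta-\Theta_Q|\le CL^{-1/2}\qquad\text{on }LQ. \tag{2.6}$$
Define, depending on $Q$,
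$$m=(\Lambda a_Q)^{5/7}\in[2,\Lambda],\qquad h=\frac m{La_Q},\qquad\eta_Q=(\Lambda a_Q)^{-4/7}=m^{-4/5}=(Nh)^2 .$$

Lemma A.3, applied to $f$ and $h$, gives a sphere-valued step function $p_Q$. In the variable $\Theta_Q(Lx)$ its cells have length $m$. Let $\mathcal M_Q$ be the solution that Proposition C.2 associates with this step function, and put
$$\tilde M_Q(s,y)=\mathcal M_Q\big(S_m+a_Q^2(s-S),\ \Theta_Q(y)\big).$$
This is a solution of the free flow with $|\partial_y\tilde M_Q|\le1$. On every cell $J$ of the grid $h\mathbb Z$,
$$\int_J|\tilde M_Q(S,Lx)-p_Q(x)|\,dx\le C\eta_Qh. \tag{2.7}$$
For $s\le0$ we have $\tilde M_Q=\Psi(\tilde w_Q,\Theta_Q+\tilde\phi_Q)$. The pair $\tilde U_Q=(\tilde w_Q,\tilde\phi_Q)$ solves (B.2) with $u=0$ and the constant coefficient $a_Q$. By (2.4), $\|\tilde U_Q\|_{2\mu}\le\delta$ in the notation of Appendix B.

**Step (iii): the signal.** Let $b=\tilde w_Q(0)$ on $LQ$ for active $Q$, and $b=0$ on the other blocks. Extend $b$ evenly and $2\pi L$-periodically. Since $e^{CL\log L}e^{\mu s_0/4}=o(1)$, Lemma D.3 applies. It gives a control with $|u|\le e^{\mu s_0}$, supported in $[s_0,s_0+1]$. This is the only part of the control that depends on $f$, and $u_f=L^2u$ has the size claimed in (b).

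The controlled solution is $M=\Psi(w,\Theta+\phi)$ up to time $s=0$, and $U=(w,\phi)$ satisfies $\|U-\Gamma_b(U)\|_\mu=o(1)$. Apply (B.6) at a point $y_0\in LQ$ whose distance from the ends of $LQ$ is at least $L^{1/8}$. By (2.6),
$$\|b-\tilde w_Q(0)\|_\rho+\|a-a_Q\|_\rho\le CL^{-1/8}.$$
Using (2.6) once more, we get $|M-\tilde M_Q|(0,y_0)=o(1)$.

On $[0,S]$ the remaining field has size $|a'|\le1/L$. Since $S$ is fixed, (A.3) gives $|M-\tilde M_Q|(S,y)=o(1)$ at distance at least $2L^{1/8}$ from the ends of $LQ$. The length of $LQ$ is of order $L^{1/4}$. In the original variables we conclude that
$$\sum_{Q\text{ active}}\int_Q|M(T,x)-\tilde M_Q(S,Lx)|^2\,dx=o(1). \tag{2.8}$$

**Step (iv): the projection error.** Let $g=\Pi_Ng$ with $\|g\|=1$, and put $\hat g=|g|+N^{-1}|g'|+N^{-2}|g''|$. Then $\|\hat g\|\le3$. On any interval $J$ of length $h\le1/N$,
$$h\sup_J|g|+h^2\sup_J|g'|\le2\int_J\hat g .$$
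Let $Q'$ be the part of $Q$ within distance $1/N$ of its ends. Use (2.7) on the cells contained in $Q$. Write $p_Q-f=F''$ as in Lemma A.3 and integrate by parts twice. This gives
$$\Big|\int_Q\big(\tilde M_Q(S,Lx)-f\big)\cdot g\,dx\Big|\le C\eta_Q\int_Q\hat g+C\int_{Q'}\hat g,$$
where the last term covers the incomplete cells and the boundary terms.

The sets $Q'$ have total measure $o(1)$, and the inactive blocks have total measure at most $C/\Lambda+o(1)$. Finally, for large $N$,
$$\sum_{Q\text{ active}}\eta_Q^2|Q|\le C\int_{\{\sin x\ge3/\Lambda\}}(\Lambda\sin x)^{-8/7}dx\le\frac C\Lambda .$$
By (2.8) and the Cauchy–Schwarz inequality, $|\int(M(T)-f)\cdot g|\le C\Lambda^{-1/2}+o(1)$. This proves (2.3). ∎

## 3. Full targets and the role of the drift

All sphere-valued maps have the same $L^2$ norm. This turns Theorem 2.2 into a statement about the whole state.

**Corollary 3.1.** *Let $\mathcal K=\mathcal K_0$ and $\varepsilon,T>0$. For every constant $M_0$ and every $f\in H^1(0,\pi;\mathbb S^2)$ there is a control with*
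$$\|M(T)-f\|\le\varepsilon,\qquad\|v\|_{L^\infty}\le C(\varepsilon,T)\,(1+\|f_x\|).$$
*The same holds for every $M_0\in H^1(0,\pi;\mathbb S^2)$ if the control is preceded by a sufficiently long period of free evolution.*

*Proof.* Let $d=\|M(T)-f\|$ and suppose $\|\Pi_N(M(T)-f)\|\le\varepsilon'$. Since $\|f-\Pi_Nf\|\le\|f_x\|/N$,
$$d^2=2\int(f-M(T))\cdot f\le2\sqrt\pi\,\varepsilon'+2d\,\|f_x\|/N .$$
Thus $d\le2\sqrt{\varepsilon'}+2\|f_x\|/N$. We may assume $\varepsilon\le1$. Theorem 2.2 with $\varepsilon'=\varepsilon^2/64$ and $N=\lceil N_0+8\|f_x\|/\varepsilon\rceil$ gives $d\le\varepsilon/2$.

For the free flow, (A.1) gives $\|M_x(t)\|_\infty=O(e^{-t})$. The mean of $M$ then has an integrable derivative, so $M$ converges uniformly to a constant. Wait, and then apply the control designed for this constant. By (A.1) and (A.2), the additional error tends to zero as the waiting time grows. ∎

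In particular, amplitude $O(N)$ suffices to approach the targets
$$f_N=2^{-1/2}(\cos Nx,\ \sin Nx,\ 1)$$
with any fixed accuracy. Two natural classes of trajectories are much more expensive.

**Theorem 3.2.** *There is an absolute $\varepsilon_0>0$ with the following property. Let $\mathcal K$ be finite, $M_0$ constant, $T>0$ and $N\ge2$. Assume $\|M(T)-f_N\|\le\varepsilon_0$.*

*(a) If $\int_0^T\|\tau(M)\|\,dt\le\varepsilon_0$, then $\|v\|_{L^\infty}\ge c_{\mathcal K}N^3$.*

*(b) If there are $\beta>0$ and points $p(t)\in\mathbb S^2$ with $M(t,x)\cdot p(t)\ge\beta$ for all $t,x$, then $\|v\|_{L^\infty}\ge c_{\mathcal K}\beta^2N^3$.*

*Proof.* It suffices to bound $A=\sup|v_x|\le C_{\mathcal K}\|v\|_{L^\infty}$ from below.

**Step (i).** We claim that every $P\in H^2(0,\pi;\mathbb S^2)$ and $R\in C^1([0,\pi];SO(3))$ satisfy
$$\|P-Rf_N\|+N^{-1}\|R_x\|_\infty+N^{-2}\|\tau(P)\|\ge c_1 \tag{3.1}$$
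with an absolute $c_1>0$. Let $J=[x_0,x_0+2\pi/N]$, and choose a unit vector $\nu$ orthogonal to $P(x_0)$ and $P_x(x_0)$. The vector $X=P\times P_x$ satisfies $X_x=P\times\tau(P)$ and $P_x=X\times P$, and $X(x_0)$ is parallel to $\nu$. Hence $|(P\cdot\nu)_x|\le\int_J|\tau(P)|$ on $J$.

The mean of $(R(x_0)f_N\cdot\nu)^2$ over $J$ is at least $1/4$. Therefore
$$\tfrac12|J|^{1/2}\le\|P-Rf_N\|_{L^2(J)}+|J|^{3/2}\|R_x\|_\infty+|J|^2\|\tau(P)\|_{L^2(J)} .$$
Squaring and summing over $\lfloor N/2\rfloor$ disjoint intervals proves (3.1). Set $\varepsilon_0=\min(c_1,1)/4$.

**Step (ii).** For (a), define $R(t,x)$ by $\partial_t(R\xi)=R\xi\times v$ for $\xi\in\mathbb R^3$, with $R(T)=I$. Then $\partial_t(R^{-1}M)=R^{-1}\tau(M)$, and so $\|M(t)-R(t)f_N\|\le2\varepsilon_0$. Also $|R_x(t)|\le A(T-t)$.

By (3.1), $\|\tau(M(t))\|\ge\varepsilon_0N^2$ whenever $A(T-t)\le\varepsilon_0N$. These times exclude $t=0$, because $\tau(M_0)=0$. They therefore fill an interval of length $\varepsilon_0N/A$. Integrating over it gives $A\ge\varepsilon_0N^3$.

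**Step (iii).** For (b), the Neumann condition gives $\beta\|M_x\|^2\le\int\tau(M)\cdot p\le\sqrt\pi\,\|\tau(M)\|$. Hence
$$\tfrac12\tfrac d{dt}\|M_x\|^2=-\|\tau(M)\|^2+\int M_x\cdot(M\times v_x)\le-\frac{\beta^2}{\pi}\|M_x\|^4+\sqrt\pi A\|M_x\| .$$
It follows that $\|M_x(T)\|^3\le\pi^{3/2}\beta^{-2}A$. Testing $M(T)$ against $\cos(Nx)e_1$ and integrating by parts gives $\|M_x(T)\|\ge cN$. ∎

**Remark 3.3.** For an arbitrary field $v\in L^2((0,T)\times(0,\pi))$ and constant $M_0$, the energy identity gives $\|M_x(T)\|^2\le\frac12\int_0^T\|v\|^2dt$. So approaching $f_N$ costs at least $cN$ in this norm even if every mode is forced.

## Appendix A. Elementary estimates

**Lemma A.1.** *Let $M$ and $\tilde M$ solve $M_t=\tau(M)+M\times v$ with fields $v$ and $\tilde v$. In the sense of distributions,*
$$(\partial_t-\partial_x^2)|M_x|\le|v_x|, \tag{A.1}$$
$$(\partial_t-\partial_x^2)|M-\tilde M|^2\le\big(|M_x|^2+|\tilde M_x|^2\big)|M-\tilde M|^2+4|v-\tilde v|. \tag{A.2}$$
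*In particular, on the line, if both gradients are bounded by $1$, then*
$$|M-\tilde M|^2(S)\le e^{2S}\Big(e^{S\partial_x^2}|M-\tilde M|^2(0)+4S\|v-\tilde v\|_\infty\Big). \tag{A.3}$$

*Proof.* Differentiating the equation gives
$$\tfrac12(\partial_t-\partial_x^2)|M_x|^2=-|M_{xx}|^2+|M_x|^4+M_x\cdot(M\times v_x).$$
The components of $M_{xx}$ along $M$ and $M_x$ show that $|M_{xx}|^2\ge|M_x|^4+(\partial_x|M_x|)^2$. So $(\eta+|M_x|^2)^{1/2}$ satisfies (A.1) for every $\eta>0$, and we let $\eta\to0$. Inequality (A.2) follows from
$$2(M-\tilde M)\cdot M=-2(M-\tilde M)\cdot\tilde M=|M-\tilde M|^2 .$$
The maximum principle gives (A.3). ∎

**Lemma A.2.** *Let $M$ solve the free flow on $\mathbb T=\mathbb R/4\pi\mathbb Z$ with $|M_x|\le1$. Suppose $\|M(0)-p\|_\infty\le r\le1/6$ for some $p\in\mathbb S^2$. Then this bound persists, and $\|M(t)-p_\infty\|_\infty\le Ce^{-ct}$ for a constant $p_\infty$, with absolute $c,C$.*

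*Proof.* We have $(\partial_t-\partial_x^2)(M\cdot p)=|M_x|^2M\cdot p$, so the bound persists by the maximum principle. Integration by parts gives $\int|M_x|^4\le3r\int|M_x|^2|M_{xx}|$, and hence $\int|M_x|^4\le\frac14\int|M_{xx}|^2$. Thus
$$\int|\tau(M)|^2=\int|M_{xx}|^2-\int|M_x|^4\ge\tfrac3{16}\int|M_x|^2 .$$
The energy decays exponentially, and so does the derivative of the mean of $M$. ∎

**Lemma A.3.** *Let $f:\mathbb R\to\mathbb S^2$ be measurable and $h>0$. There is $p:\mathbb R\to\mathbb S^2$, constant on the cells of $h\mathbb Z$, such that $p-f=F''$ with $|F|+h|F'|\le Ch^2$.*

*Proof.* Let $x_i=4hi$. Move the measure $f\,dx$ on $[x_i,x_{i+1}]$ to the two endpoints, with weights $(x_{i+1}-x)/4h$ and $(x-x_i)/4h$. The result is $\sum4hq_i\delta_{x_i}$ with $|q_i|\le1$.

Write $q_i=(p_i^++p_i^-)/2$ with $p_i^\pm\in\mathbb S^2$. Replace the atom at $x_i$ by the function equal to $p_i^+$ for $|x-x_i|<h$ and to $p_i^-$ for $h<|x-x_i|<2h$. This defines $p$.

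Each of these operations adds a measure of variation at most $8h$, supported in an interval of length $4h$, whose moments of order $0$ and $1$ vanish. Such a measure is the second derivative of a function that is supported in the same interval and obeys the stated bound. The intervals have bounded overlap. ∎

## Appendix B. Ancient solutions near the equator

Let $\Theta$ be smooth on $\mathbb R$, with $a=\Theta'$ and $|a|\le1$. In the variables $(s,y)$ consider
$$M_s=\tau(M)+M\times\big(a'(y)e_1+u(s)e_2\big). \tag{B.1}$$
For $M=\Psi(w,\Theta+\phi)$ with $|w|<\pi/2$ and $U=(w,\phi)$, this equation reads
$$U_s=\mathbb L_aU+\mathcal N_a(U)+uB(U). \tag{B.2}$$
Here $\mathbb L_a=\operatorname{diag}(\mathcal L,\partial_y^2)$ with $\mathcal L=\partial_y^2+a^2$, and
$$\mathcal N_a(U)=\begin{pmatrix}\sin w\cos w\,(a+\phi_y)^2-a^2w\\-2\tan w\;w_y(a+\phi_y)\end{pmatrix},\qquad B(U)=\begin{pmatrix}-\sin(\Theta+\phi)\\ \tan w\cos(\Theta+\phi)\end{pmatrix}.$$
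Write $[U]=|U|+|U_y|$. If $[U],[\tilde U]\le1$ and $|\tilde a|\le1$, then pointwise
$$\begin{aligned}|\mathcal N_a(U)-\mathcal N_a(\tilde U)|&\le C\big([U]+[\tilde U]\big)[U-\tilde U],\\ |(\mathbb L_a+\mathcal N_a)(U)-(\mathbb L_{\tilde a}+\mathcal N_{\tilde a})(U)|&\le C|a-\tilde a|\,[U].\end{aligned} \tag{B.3}$$

Fix $\mu\in(0,1/3]$ and an integer $n\ge1$. Let $\rho$ be either $1$ or $(1+|y-y_0|)^{-n}$, and define
$$\|g\|_\rho=\sup\rho|g|,\qquad |F|_{\mu,\rho}=\sup_{s\le0}e^{-\mu s}\|F(s)\|_\rho,\qquad\|U\|_{\mu,\rho}=\big|[U]\big|_{\mu,\rho}.$$
We omit $\rho$ from the last two norms when $\rho=1$. Constants in this appendix depend only on $\mu$ and $n$. Solutions are understood in the Duhamel sense.

Choose a smooth function $\chi$ with $\chi(\lambda)=0$ for $\lambda\le1.6\mu$ and $\chi(\lambda)=1$ for $\lambda\ge1.8\mu$. Put
$$E_+(s)=\operatorname{diag}\big(e^{s\mathcal L}\chi(\mathcal L),0\big)\quad(s\in\mathbb R),\qquad E_-(s)=e^{s\mathbb L_a}-E_+(s)\quad(s\ge0),$$
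$$\mathcal T(b,F)(s)=E_+(s)(b,0)+\int_{-\infty}^sE_-(s-r)F(r)\,dr-\int_s^0E_+(s-r)F(r)\,dr .$$

**Lemma B.1.** *Let $b$ be bounded and $|F|_{2\mu}<\infty$. Then $Z=\mathcal T(b,F)$ solves $Z_s=\mathbb L_aZ+F$ for $s\le0$, and*
$$\|Z\|_{3\mu/2,\rho}\le C\big(\|b\|_\rho+|F|_{2\mu,\rho}\big). \tag{B.4}$$
*Conversely, every solution $Z=(w,\phi)$ with $\|Z\|_{2\mu}<\infty$ equals $\mathcal T(w(0),F)$.*

*Proof.* We use the finite propagation argument of [3]. The operator $H=1-\mathcal L$ is nonnegative. For an even Schwartz function $G$,
$$G(\sqrt H)=\frac1{2\pi}\int\widehat G(r)\cos(r\sqrt H)\,dr .$$
The propagator $\cos(r\sqrt H)$ is an $L^2$ contraction with propagation speed one. Hence
$$\rho(y)\,\|\cos(r\sqrt H)g\|_{L^2(y-1,y+1)}\le C(1+|r|)^{n+1/2}\|g\|_\rho .$$
Also, $[g](y)$ is controlled by the norms of $g$ and $Hg$ in $L^2(y-1,y+1)$. It follows that
$$\big\|[G(\sqrt H)g]\big\|_\rho\le C\big(\|G\|_{H^{n+2}}+\|\xi^2G\|_{H^{n+2}}\big)\|g\|_\rho .$$
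By truncation, this extends the functional calculus to bounded $g$.

Apply the estimate to $e^{s\lambda}\chi(\lambda)$ for $s\le1$ and to $e^{s\lambda}(1-\chi(\lambda))$ for $s\ge1$, where $\lambda=1-\xi^2$. Derivatives in $\xi$ cost only powers of $s$. For $0<s\le1$, the heat kernel and Duhamel's formula give $\|[e^{s\mathcal L}g]\|_\rho\le Cs^{-1/2}\|g\|_\rho$. The second component is the heat semigroup, which grows at most polynomially in these norms. Altogether,
$$\begin{aligned}\|[E_+(s)g]\|_\rho&\le Ce^{1.5\mu s}\|g\|_\rho&&(s\le0),\\ \|[E_-(s)g]\|_\rho&\le C(1+s^{-1/2})e^{1.9\mu s}\|g\|_\rho&&(s>0).\end{aligned} \tag{B.5}$$
Integration gives (B.4), and the semigroup property gives the equation.

For the converse, apply $E_-(0)$ to Duhamel's formula on $[s',s]$ and let $s'\to-\infty$. The initial term vanishes because $1.9\mu<2\mu$. Then apply $E_+(s)$ to Duhamel's formula on $[s,0]$. Since $E_-(0)+E_+(0)=I$, the two identities give the claim. ∎

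**Lemma B.2.** *There are $0<\delta\le r_0\le1$ such that, for $\|b\|_\infty\le\delta$, the map $\Gamma_b(U)=\mathcal T(b,\mathcal N_a(U))$ has the following properties.*

*(i) On the ball $\|U\|_\mu\le r_0$,*
$$\|\Gamma_b(U)\|_{3\mu/2}\le r_0/2,\qquad\|\Gamma_b(U)-\Gamma_b(U')\|_{3\mu/2,\rho}\le\tfrac14\|U-U'\|_{\mu,\rho}.$$
*Its unique fixed point in this ball solves (B.2) with $u=0$ and depends analytically on $b$.*

*(ii) Let $\|U\|_\mu\le r_0$. Let $\tilde U=(\tilde w,\tilde\phi)$ solve (B.2) with $u=0$ and a coefficient $|\tilde a|\le1$, and assume $\|\tilde U\|_{2\mu}\le\delta$. For $\rho=(1+|y-y_0|)^{-n}$,*
$$|U-\tilde U|(0,y_0)\le C\big(\|b-\tilde w(0)\|_\rho+\|a-\tilde a\|_\rho+\|U-\Gamma_b(U)\|_\mu\big). \tag{B.6}$$

*Proof.* Part (i) follows from (B.3) and (B.4) by choosing first $r_0$ and then $\delta$ small. The contraction is analytic, hence so is its fixed point.

For (ii), the function $\tilde U$ solves the equation with coefficient $a$ and an extra source $F$. By (B.3), $|F|_{2\mu,\rho}\le C\|a-\tilde a\|_\rho$. Lemma B.1 gives
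$$\tilde U=\Gamma_b(\tilde U)+\mathcal T(\tilde w(0)-b,F).$$
Subtract this from $U=\Gamma_b(U)+(U-\Gamma_b(U))$ and absorb the contraction term in the norm $\|\cdot\|_{\mu,\rho}$. ∎

## Appendix C. Orbits from the equator to prescribed values

Here $\Theta(y)=y$ and $u=0$. A solution $U$ of (B.2) with $\|U\|_\mu\le1$ for some $\mu>0$ defines a solution $M=\Psi(w,y+\phi)$ of the free flow. By (A.1), $\sup|M_y|$ is nonincreasing, and it tends to $1$ as $s\to-\infty$. So $M$ extends to all $s\in\mathbb R$ with $|M_y|\le1$. We call it the *flow generated by $U$*.

**Proposition C.1.** *There is an absolute constant $C_1$ with the following property. For all $p\in\mathbb S^2$ and $0<\eta\le1/2$, some solution $U$ with $\|U\|_{1/2}\le1$ generates a flow satisfying*
$$\|M(s)-p\|_\infty\le\eta\qquad\text{for }s\ge C_1\log(1/\eta).$$

*Proof.* **Step (i): a circle of solutions.** Apply Lemma B.2(i) with $\mu=1/3$, $n=1$ and
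$$b_\sigma=\tfrac\delta2\big(\cos\sigma+\sin\sigma\cos(y/2)\big),\qquad\sigma\in\mathbb R/2\pi\mathbb Z .$$
The fixed point $U^\sigma$ satisfies $\|U^\sigma\|_{1/2}\le1$, and it is $4\pi$-periodic by uniqueness. The two modes in $b_\sigma$ have eigenvalues $1$ and $3/4$. Thus $\chi(\mathcal L)b_\sigma=b_\sigma$, and so $U^\sigma\ne0$.

Let $M^\sigma$ be the generated flow on $\mathbb T$. The nonlinearity $|M_y|^2M$ is polynomial from $C^1$ to $C^0$, so $\sigma\mapsto M^\sigma(s)\in C^1(\mathbb T)$ is analytic for each $s$.

The energy $\frac12\int_{\mathbb T}|M_y^\sigma|^2$ decreases from $2\pi$ and is not constant. By parabolic smoothing the orbit is precompact in $C^1$, and its limit points as $s\to\infty$ are closed geodesics. These have energies $\pi j^2/2$ with $j\in\mathbb N_0$. Every limit point is therefore a constant or a rotation of $\gamma(y)=\Psi(0,y/2)$.

Let $\Sigma$ be the set of $\sigma$ for which no limit point is constant. By Lemma A.2, $\Sigma$ is closed, and for $\sigma\notin\Sigma$ the flow converges to a constant $P(\sigma)$ that depends continuously on $\sigma$. Put $\alpha(\sigma)=|P(\sigma)\cdot e_1|$.

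For $\sigma=0$, uniqueness shows that $U^0$ is independent of $y$. Then $w_s=\sin w\cos w$, so $0\notin\Sigma$ and $\alpha(0)=1$. For $\sigma=\pi/2$, uniqueness gives
$$M^\sigma(s,y+2\pi)=\operatorname{diag}(-1,1,1)\,M^\sigma(s,y).$$
No rotation of $\gamma$ has this symmetry, since $\gamma(y+2\pi)=-\gamma(y)$. Hence $\pi/2\notin\Sigma$ and $\alpha(\pi/2)=0$.

**Step (ii): the flow near $SO(3)\gamma$.** The kernel $\mathcal Z$ of $\mathbb L_{1/2}$ on $\mathbb T$ is spanned by $(\cos\frac y2,0)$, $(\sin\frac y2,0)$ and $(0,1)$. These are the infinitesimal rotations of $\gamma$. By the implicit function theorem, maps that are $C^1$-close to $SO(3)\gamma$ have unique analytic coordinates
$$M=R\,\Psi(w,y/2+\phi),\qquad R\in SO(3),\quad W=(w,\phi)\perp\mathcal Z\ \text{small}.$$
With $\Omega=R^{-1}R_s$, the flow becomes
$$W_s=\mathbb L_{1/2}W+\mathcal N_{1/2}(W)-\Xi(W)\Omega, \tag{C.1}$$
where $\Xi(W)\Omega$ is the infinitesimal rotation $\Omega$ in these coordinates. The map $\Xi(0)$ is an isomorphism onto $\mathcal Z$. Projecting (C.1) onto $\mathcal Z$ therefore determines $\Omega$ as an analytic function of $W$ that vanishes to second order.

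On $\mathcal Z^\perp$ the operator $\mathbb L_{1/2}$ has the simple eigenvalue $1/4$, with eigenfunction $(1,0)$. The rest of its spectrum lies in $(-\infty,-1/4]$. Split $W=(z,0)+W_-$ accordingly.

If $W_-=0$, then $\mathcal N_{1/2}(W)$ is a multiple of $(1,0)$ and $\Omega=0$. So $\Omega$ and the stable part of the nonlinearity are $O(\|W\|_{C^1}\|W_-\|_{C^1})$. Fix a small box $|z|\le r_1$, $\|W_-\|_{C^1}\le r_1$. As long as $W$ stays in it, Duhamel's formula gives
$$\|W_-(s)\|_{C^1}+|\Omega(s)|\le Ce^{-(s-s')/8}\|W_-(s')\|_{C^1},\qquad s\ge s'. \tag{C.2}$$

The equilibrium $W=0$ is a saddle. Its local stable manifold is a graph $z=\zeta(W_-)$, on which solutions decay exponentially [10, §5.2]. The function $\zeta$ is analytic, because it is constructed by an analytic contraction.

If $W(s')$ is small and $W$ stays in the box on $[s',s'']$, then
$$|z(s')-\zeta(W_-(s'))|\le4r_1e^{-(s''-s')/8}. \tag{C.3}$$
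To see this, let $W^*$ be the solution on the stable manifold with $W_-^*(s')=W_-(s')$, and set
$$X=\sup_{[s',s'']}e^{(s''-s)/8}\|W-W^*\|_{C^1}.$$
Integrate the stable part of $W-W^*$ forward from $s'$ and the unstable part backward from $s''$. This gives $X\le2r_1+Cr_1X$, and (C.3) follows.

**Step (iii): $\Sigma$ is finite.** Let $\sigma_0\in\Sigma$. Then $W^{\sigma_0}(s)\to0$. By (C.3) this orbit lies on the stable manifold. By (C.2), $M^{\sigma_0}$ converges exponentially in $C^1$ to some $R_0\gamma$.

Fix a large $s'$. The function $d(\sigma)=z^\sigma(s')-\zeta(W_-^\sigma(s'))$ is analytic near $\sigma_0$. If $d(\sigma)=0$, then $\sigma\in\Sigma$. If $d(\sigma)\ne0$, the solution leaves the box by (C.3). By (C.2) it leaves through $|z|=r_1$, with $W_-$ as small as we wish if $s'$ was chosen large. Its energy is then close to $\frac\pi2\cos^2r_1<\frac\pi2$, so $\sigma\notin\Sigma$.

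Thus $\Sigma$ is locally the zero set of an analytic function. Its accumulation points form an open and closed subset of the circle that misses $0$. Hence $\Sigma$ is finite.

**Step (iv): $\alpha$ extends across $\Sigma$.** Let $\Delta=|\sigma-\sigma_0|>0$ be small. The constant $c>0$ may decrease from line to line. Both flows are bounded in $C^1$, so
$$\|M^\sigma(s)-M^{\sigma_0}(s)\|_{C^1}\le C\Delta e^{Cs}.$$
Hence $W^\sigma$ stays in the box up to a time $c\log(1/\Delta)$, at which $\|M^\sigma-R_0\gamma\|_{C^1}\le C\Delta^c$.

The zero of $d$ has finite order, so by (C.3) the exit time is at most $C\log(1/\Delta)$. By (C.2), at the exit time $M^\sigma$ is within $C\Delta^c$ of a circle $R_0\Psi(\pm r_1,y/2)$. This circle evolves by $z_s=\frac14\sin z\cos z$ and converges exponentially to $\pm R_0e_1$. After a further time $c\log(1/\Delta)$, inequality (A.3) places $M^\sigma$ within $C\Delta^c$ of $\pm R_0e_1$. It stays there by Lemma A.2.

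Setting $\alpha(\sigma_0)=|R_0e_1\cdot e_1|$, we obtain a continuous function on the whole circle, with
$$|\alpha(\sigma)-\alpha(\sigma_0)|\le C|\sigma-\sigma_0|^c\qquad(\sigma_0\in\Sigma). \tag{C.4}$$
For $\sigma\notin\Sigma$, let $\Delta_\sigma=\min(1/2,\operatorname{dist}(\sigma,\Sigma))$. The flow $M^\sigma$ enters a cap of radius $1/6$ by time $C\log(1/\Delta_\sigma)$. We have just shown this near $\Sigma$, and elsewhere it follows by compactness. Lemma A.2 gives
$$\|M^\sigma(s)-P(\sigma)\|_\infty\le C\Delta_\sigma^{-C}e^{-cs}. \tag{C.5}$$

**Step (v): conclusion.** By the intermediate value theorem, $\alpha$ takes the value $|p\cdot e_1|$. By (C.4), after a small displacement we find $\sigma$ with
$$\Delta_\sigma\ge\eta^C,\qquad\big|\alpha(\sigma)-|p\cdot e_1|\big|\le\eta^2/16 .$$
Translating $U^\sigma$ in $y$ rotates the limit about $e_1$. Replacing $w$ by $-w$ reflects the limit in the equator. After these operations the limit is within $\eta/2$ of $p$, and (C.5) finishes the proof. ∎

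We now place these orbits side by side.

**Proposition C.2.** *There are absolute constants $C,C_2$ with the following property. Let $m\ge2$ and $S_m=C_1\log m+C_2$. Let $p:\mathbb R\to\mathbb S^2$ be constant on the cells of a grid of mesh $m$. Then some solution $U$ with $\|U\|_{1/4}\le1$ generates a flow $\mathcal M$ such that, on every cell $J$,*
$$\int_J|\mathcal M(S_m,y)-p(y)|\,dy\le Cm^{1/5}.$$

*Proof.* Use Lemma B.2 with $\mu=1/4$ and a fixed $n\ge5(C_1+1)$. Choose $C_2$ with $e^{-C_2/2}\le\delta$. For each cell $J$, take the solution of Proposition C.1 for the value $p|_J$ and $\eta=1/m$, and delay it by $C_2$. This gives $U^J=(w^J,\phi^J)$ and $M^J$ with
$$\|U^J\|_{1/2}\le\delta,\qquad\big\|M^J(S_m)-p|_J\big\|_\infty\le1/m .$$

Let $b=w^J(0)$ on $J$, and let $U$ be the fixed point of $\Gamma_b$. By (B.6), $|\mathcal M-M^J|(0,y)\le Cm^{-n/5}$ if $y\in J$ is at distance at least $m^{1/5}$ from the ends of $J$. At distance at least $2m^{1/5}$, inequality (A.3) gives
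$$|\mathcal M-M^J|^2(S_m,y)\le Cm^{2C_1}\Big(m^{-2n/5}+e^{-m^{2/5}/(4S_m)}\Big)\le Cm^{-2}.$$
The rest of $J$ has measure at most $4m^{1/5}$. ∎

## Appendix D. Control of the unstable modes

Let $L\ge2$, and let $\Theta$ and $a$ be given by (2.5). Functions of $y$ are now even and $2\pi L$-periodic. In the variable $x=y/L$, the operator $L^2\mathcal L$ is the Mathieu operator
$$\partial_x^2+V,\qquad V=L^2\sin^2x,$$
on $(0,\pi)$ with Neumann conditions. Let $\lambda_0>\lambda_1>\cdots$ be its eigenvalues and $\psi_j$ its real normalized eigenfunctions. Then $\lambda_j\le L^2-j^2$. The function $\psi_j$ has exactly $j$ zeros, all simple, and $\psi_j(\pi-x)=(-1)^j\psi_j(x)$.

**Lemma D.1.** *Let $\beta_j=\int_0^\pi\psi_j\sin(\pi/4-L\cos x)\,dx$. If $\lambda_j>0$, then $|\beta_j|\ge e^{-CL\log L}$. If $\lambda_{j+1}>0$, then $\lambda_j-\lambda_{j+1}\ge c/L$.*

*Proof.* **Step (i): the coupling.** We use Whittaker's integral equation for Mathieu functions [18, Ch. XIX]. Applying $\partial_x^2+V$ to the kernel $e^{-iL\cos x\cos x'}$ multiplies it by
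$$L^2\sin^2x\sin^2x'+iL\cos x\cos x',$$
which is symmetric in $x$ and $x'$. The kernel satisfies the Neumann conditions in both variables. Put
$$G(z)=\int_0^\pi e^{-iLz\cos x}\psi_j(x)\,dx .$$
Since $\lambda_j$ is simple, $G(\cos x)$ is a multiple of $\psi_j(x)$.

From $|V-\lambda_j|\le L^2$ and Gronwall's inequality we get $\max|\psi_j|\le e^{\pi L}|\psi_j(0)|$. By parity, $G(1)$ is real or purely imaginary. Hence
$$\sqrt2\,|\beta_j|=|G(1)|\ge e^{-\pi L}\max_{[-1,1]}|G| .$$

Let $x_1,\dots,x_j$ be the zeros of $\psi_j$, and put $q(x)=\prod_l\sin(\cos x-\cos x_l)$. Then $\psi_jq$ does not change sign. Also, $q$ is a combination of the functions $e^{ik\cos x}$ with $|k|\le j<L$, and the moduli of its coefficients sum to at most $1$. Therefore
$$\max_{[-1,1]}|G|\ge\int_0^\pi|\psi_jq| .$$
Since $\|\psi_j'\|\le L$, we have $|\psi_j|\ge1/4$ on some interval of length $cL^{-2}$. On its middle third, $|\cos x-\cos x_l|\ge c|x-x_l|^2\ge cL^{-4}$. The last integral is thus at least $(cL^{-4})^{L+1}$, which proves the first claim.

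**Step (ii): the gaps.** The function $\mathcal Q=\psi_j'^2+(V-\lambda_j)\psi_j^2$ satisfies $\mathcal Q'=V'\psi_j^2$, so it is largest at $\pi/2$. Its integral equals $2\|\psi_j'\|^2$. For $j\ge1$ the function $\psi_j$ has a zero, so $\|\psi_j'\|\ge1/\pi$ and $\mathcal Q(\pi/2)\ge c$. If $\lambda_j>0$, this gives
$$|\psi_j'(\pi/2)|\ge c\quad(j\text{ odd}),\qquad|\psi_j(\pi/2)|\ge c/L\quad(j\text{ even}).$$

The second bound also holds for $j=0$. Indeed, take $\psi_0>0$. On $(0,\pi/2)$ the sign of $\psi_0''$ changes only from positive to negative, and $\psi_0'$ vanishes at both ends. So $\psi_0$ is largest at $\pi/2$.

For consecutive eigenfunctions $\psi_e$ and $\psi_o$ of even and odd index, Green's formula gives
$$(\lambda_e-\lambda_o)\int_0^{\pi/2}\psi_e\psi_o=-\psi_e(\pi/2)\,\psi_o'(\pi/2).$$
The integral has modulus at most $1/2$, and the second claim follows. ∎

**Lemma D.2.** *There is a linear map $Y_0\mapsto u$, with $u$ supported in $[0,1]$, such that the solution of $Y_s=\mathbb L_aY+uB(0)$, $Y(0)=Y_0$, satisfies*
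$$\|u\|_\infty+\sup_{s\ge0}\|Y(s)\|_{C^1}\le K\|Y_0\|_{C^1},\qquad K=e^{CL\log L}.$$

*Proof.* We solve a finite moment problem, in the manner of [9]. Let $\nu_j=\lambda_j/L^2\in(0,1]$, $0\le j<d$, be the positive eigenvalues of $\mathcal L$, so that $d\le L+1$. The $\psi_j$-coefficient of the first component of $Y$ satisfies $w_j'=\nu_jw_j-\beta_ju$. It vanishes at $s=1$ exactly when
$$\int_0^1e^{-\nu_js}u(s)\,ds=w_j(0)/\beta_j .$$

Take $u=u_l$ on $[l/d,(l+1)/d)$ for $0\le l<d$. The integral equals $c_j\sum_lu_lz_j^l$, where $z_j=e^{-\nu_j/d}$ and $c_j\ge1/(ed)$. By Lemma D.1 the nodes $z_j\in[e^{-1},1]$ are $cL^{-4}$-separated. Lagrange interpolation bounds the entries of the inverse Vandermonde matrix by $(CL^4)^d$. Together with the bound on $\beta_j$, this gives the estimate for $u$.

Duhamel's formula bounds $Y$ on $[0,2]$. After time $1$ only nonpositive eigenvalues remain, so the $L^2$ norm over a period does not increase. Smoothing over unit time intervals then bounds the $C^1$ norm. ∎

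**Lemma D.3.** *Let $\mu,n,\delta,r_0$ be as in Lemma B.2, let $\|b\|_\infty\le\delta$, and let $s_0\le-1$. Assume that $\omega=Ke^{\mu s_0/4}$ is small in terms of $\mu$ and $n$. Then there is a control $u$, supported in $[s_0,s_0+1]$ and bounded by $e^{\mu s_0}$, such that the solution of (B.2) vanishing for $s\le s_0$ satisfies*
$$\|U\|_\mu\le r_0,\qquad\|U-\Gamma_b(U)\|_\mu\le C(\mu,n)\,\omega .$$

*Proof.* Consider pairs $(U,u)$, with $u$ supported in $[s_0,s_0+1]$, in the ball of radius $r_0$ for the norm
$$\max\big(\|U\|_\mu,\ e^{-5\mu s_0/4}\|u\|_\infty\big).$$
Put
$$Z=\Gamma_b(U)+\mathcal T\big(0,\,u\,(B(U)-B(0))\big).$$
By (B.4), the second term has size and Lipschitz constant $O(e^{\mu s_0/4})$ in the norm $\|\cdot\|_{3\mu/2}$.

Apply Lemma D.2 from time $s_0$ with initial value $-Z(s_0)$. This gives a control $u^*$ and a solution $Y$. Define $U^*=0$ for $s\le s_0$ and $U^*=Z+Y$ for $s\ge s_0$. The pair $(U^*-Z,u^*)$ is linear in $Z$. Since $[Z](s)\le e^{3\mu s/2}\|Z\|_{3\mu/2}$, its norm is at most $C\omega\|Z\|_{3\mu/2}$.

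The map $(U,u)\mapsto(U^*,u^*)$ therefore differs from $(U,u)\mapsto(\Gamma_b(U),0)$ by a map of size and Lipschitz constant $O(\omega)$. It preserves evenness and periodicity, because $\Theta$ is even and $a$ is odd. By Lemma B.2(i) it is a contraction of the ball for small $\omega$. Its fixed point solves (B.2) and satisfies the stated bounds. ∎
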